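# Dimension-Free Approximate Explicit Receding Horizon Control on Sets of Bounded Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bemporad and Filippi proposed accepting an error $\rho$ in the first control move in order to reduce the number of polyhedral cells of an explicit receding horizon controller. We determine how many cells such an error requires on a set of bounded cost. Suppose that the squared norm of the normalized constrained outputs is at most $\kappa$ times the stage cost and that the terminal ingredients are those of the linear-quadratic regulator. Consider the states of optimal cost at most $V$, scaled by a factor $1-\delta$, and let $s=\lfloor\kappa V\rfloor$. There, each component of the first move is approximated by $O(\rho^{-2s})$ possibly overlapping cells. The constant depends only on $\kappa,V,\delta$, and not on the dynamics, the horizon, or the numbers of states, inputs, and constraints. The exponent is optimal when $\kappa V$ is not an integer and $\delta$ is small. If the size may depend also on a peak-to-peak gain of the unconstrained loop, we obtain asymptotic stability, exact constraint fulfillment, and near-optimal closed-loop cost. For general strictly convex multiparametric quadratic programs with normalized constraints, a bound on the $p$-norm of the multipliers guarantees a dimension-free number of cells for one component of the optimizer if and only if $p<2$.

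**Key Words.** Receding horizon control, model predictive control, multiparametric programming, piecewise affine approximation, dimension-free bounds.

## 1. Introduction

Receding horizon control (RHC) handles constraints by solving an optimal control problem at every sampling instant. For a linear plant and a quadratic cost, this problem is a multiparametric quadratic program (MPQP). Its solution is piecewise affine in the state and can be stored as a table of polyhedra and gains (Ref. 1). The size of this table has confined explicit RHC to plants with few states and few constraints.

In Ref. 2, Bemporad and Filippi enlarged the cells by relaxing the Karush-Kuhn-Tucker (KKT) conditions. They showed how to choose the relaxation so that the first move has error at most $\rho$ and the closed loop is stable. Their examples show the number of cells decreasing as $\rho$ grows, but they give no bound on this number in terms of $\rho$.

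Other methods restrict the active sets beforehand (Ref. 3), store the most frequent ones (Ref. 4), or fit the solution on boxes, simplices, or polytopes (Refs. 5–7). Subdividing an $n$-dimensional state space leads to counts that are powers of $1/\rho$ with exponent proportional to $n$. Neural networks can be more compact, but their size grows with the problem (Ref. 8) or their error is assessed after training (Ref. 9). It is also known that, on a set of bounded cost, the constraints become inactive after a number of steps that depends on the plant (Refs. 10–11), and that sensitivities decay along the graph of a sparse, uniformly regular program (Ref. 12). To our knowledge, no bound on the number of cells is available that is independent of the state dimension, the horizon, and the number of constraints together.

In this paper, we prove such a bound, with no assumption of sparsity or nondegeneracy. Let $\kappa$ bound the ratio between the squared constrained outputs and the stage cost. A trajectory of cost at most $V$ can then touch at most $s=\lfloor\kappa V\rfloor$ of the $q$ constraints, which leaves about $q^s$ possible active sets. We show that, with the usual linear-quadratic terminal ingredients and a fixed relative margin from the boundary of the cost level set, $q$ can be replaced by $\rho^{-2}$ for each input (Theorem 5.1). For the exact solution, it can be replaced by $n$ (Theorem 5.3). For single-input plants, noninteger $\kappa V$, and a small margin, the worst-case number of cells is of exact order

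$$\min\{n,\rho^{-2}\}^{s}$$

(Corollary 6.1). Under a bound on one peak-to-peak gain, tables of dimension-free size also give a stabilizing, feasible, and near-optimal closed loop (Theorem 5.2). For a general MPQP, we identify the norms of the multipliers whose boundedness guarantees a dimension-free table (Theorem 4.1 and Example 6.2).

The starting point is a feature of Ref. 2. Its error criterion involves only the first move, but its proof bounds the error of the whole input sequence through the gap in cost. Theorem 6.1 shows that no such argument can give a dimension-free count. We use instead the fact that few constraints can be appreciably correlated with any given low-dimensional subspace.

Our counting argument is of the type introduced by Kleitman and Winston (Ref. 13), and our search for an empty layer resembles the shifting technique of Ref. 14. The closed-loop design combines the constraint tightening of Ref. 15 with soft thresholding (Ref. 16).

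## 2. Receding Horizon Control

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, a prime denotes transposition, and $t_+=\max\{t,0\}$. We consider the plant

$$x(t+1)=\mathcal Ax(t)+\mathcal Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^{n_u},\tag{1}$$

with constraints scaled to have unit right-hand sides,

$$y(t)\triangleq D_1x(t)+D_2u(t)\le\mathbf 1.\tag{2}$$

Let $Q\succeq0$ and $R\succ0$, with $(\mathcal A,\mathcal B)$ stabilizable and $(\mathcal A,Q)$ detectable. Let $P$ be the stabilizing solution of the Riccati equation, let $K$ be the gain of the linear-quadratic regulator (LQR), and put $\bar R=R+\mathcal B'P\mathcal B$. As in Ref. 2, Section 5.2, the terminal set is the maximal output admissible set (Ref. 17),

$$\Omega=\{x:(D_1+D_2K)(\mathcal A+\mathcal BK)^kx\le\mathbf 1,\ \forall k\ge0\}.$$

For a horizon $T\ge1$, the RHC problem is

$$\phi^*(x)=\min\ \ x_T'Px_T+\sum_{k=0}^{T-1}(x_k'Qx_k+u_k'Ru_k),\tag{3a}$$

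$$\text{s.t. } x_0=x,\quad x_{k+1}=\mathcal Ax_k+\mathcal Bu_k,\quad D_1x_k+D_2u_k\le\mathbf 1\ \ (k<T),\quad x_T\in\Omega.\tag{3b}$$

We fix $V>0$ and write $X_V=\{x:\phi^*(x)\le V\}$. This set is convex and contains the origin.

**Assumption 2.1.** For some $\kappa>0$ and all $x,u$,

$$\|D_1x+D_2u\|^2\le\kappa\,(x'Qx+u'Ru).\tag{4}$$

Such a $\kappa$ always exists if $Q\succ0$, and it does not involve the dynamics. For instance, if the weights are diagonal with entries at least one, and each variable is confined to an interval containing $[-1,1]$, then $\kappa=2$ is valid in every dimension.

Write $u_k=Kx_k+\bar R^{-1/2}v_k$. The Riccati equation gives

$$x_k'Qx_k+u_k'Ru_k+x_{k+1}'Px_{k+1}=x_k'Px_k+\|v_k\|^2.\tag{5}$$

Let $v=(v_0,\dots,v_{T-1})\in\mathbb R^r$, where $r=n_uT$, and prolong the prediction with $v_k=0$ for $k\ge T$. Denote by $y_j(x,v)$, $j=(k,i)$, the $i$th constrained output at step $k\ge0$. Problem (3) then amounts to minimizing $x'Px+\|v\|^2$ subject to $y_j(x,v)\le1$ for all $j$. By (4) and (5),

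$$\sum_jy_j(x,v)^2\le\kappa\,(x'Px+\|v\|^2).\tag{6}$$

Hence $y_j=G_j'w$, where $w=(P^{1/2}x,v)$. Choosing each $G_j$ in the range of $(x,v)\mapsto w$, we have

$$\sum_j(G_j'w)^2\le\kappa\|w\|^2,\qquad\forall w\in\mathbb R^{n+r}.\tag{7}$$

In particular, only finitely many $j$ satisfy $\|G_j\|\ge1/(2\sqrt V)$. All others have $y_j<1/2$ whenever $\|w\|^2\le V$. Discarding them changes neither $X_V$ nor the optimizer on $X_V$, so we may treat (3) as having finitely many constraints.

## 3. Multiparametric Quadratic Programming

Consider, with $H\succ0$, the general problem

$$\min_U\ (1/2)U'HU+x'C'U,\qquad\text{s.t. } AU\le b+Fx.\tag{8}$$

The substitution $v=H^{1/2}(U+H^{-1}Cx)$ turns it into

$$\min_v\ (1/2)\|v\|^2,\qquad\text{s.t. }\sigma_j(x,v)\triangleq c_j(x)-a_j'v\ge0,\quad j\in M=\{1,\dots,q\},\tag{9}$$

where each $c_j$ is affine. Let $\kappa>0$ be an upper bound on the eigenvalues of $AH^{-1}A'$. Equivalently,

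$$\sum_j(a_j'v)^2\le\kappa\|v\|^2\quad\forall v,\qquad\text{and}\qquad\Big\|\sum_j\lambda_ja_j\Big\|\le\sqrt\kappa\,\|\lambda\|\quad\forall\lambda.\tag{10}$$

By (6), the RHC problem has this form with the $\kappa$ of Assumption 2.1.

Let $v^*(x)$ be the optimizer. We wish to approximate $Ev^*(x)$, where $E$ has $m$ rows and $\|E\|\le1$. With $m=1$ and a suitable $E$, an error $\rho$ corresponds to an error $\rho\sqrt{[H^{-1}]_{ii}}$ in the $i$th entry of $U$.

**Definition 3.1.** A $\rho$-table for a map on a set $X$ is a finite list of convex polyhedra, called cells, each with an affine law, such that:

(a) the cells cover $X$;

(b) each law is within $\rho$ of the map at every point of $X$ in its cell.

Like the approximate critical regions of Ref. 2, the cells may overlap. Any cell containing the current state may be used.

**3.1. Subproblems.** For $S\subseteq M$, let $v^S(x)$ be the optimizer of (9) when only the constraints in $S$ are imposed. A multiplier for $v^S(x)$ is a vector $\lambda\ge0$, zero outside $S$, such that

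$$v^S(x)=-\sum_j\lambda_ja_j,\qquad\lambda_j\sigma_j(x,v^S(x))=0\quad\forall j.$$

Let $N\subseteq J\subseteq M$, and suppose that the matrix $\bar A_N$ with rows $a_j'$, $j\in N$, has full row rank. Define

$$\mu_N(x)=-(\bar A_N\bar A_N')^{-1}c_N(x),\qquad v_N(x)=-\bar A_N'\mu_N(x),\qquad v_\emptyset=0,\tag{11}$$

$$\mathrm{CR}(J,N)=\{x:\mu_N(x)\ge0,\ \ \sigma_j(x,v_N(x))\ge0\ \ \forall j\in J\setminus N\}.\tag{12}$$

By the KKT conditions, $v^J=v_N$ on this polyhedron. By the Carathéodory theorem for cones, some multiplier for $v^J(x)$ is supported on independent rows. Thus, for fixed $J$, the sets (12) cover all parameters feasible for subproblem $J$, also in the degenerate case.

**3.2. Two Counting Lemmas.**

**Lemma 3.1.** Let $\Pi$ be the orthogonal projector onto a subspace of dimension $d$, and let $\tau,\theta>0$. At most $\kappa d/\tau^2$ indices $j$ satisfy $\|\Pi a_j\|\ge\tau$. For each $i$, at most $\kappa^2/\theta^2$ indices $j$ satisfy $|a_i'a_j|\ge\theta$.

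**Proof.** Summing (10) over an orthonormal basis of the subspace gives $\sum_j\|\Pi a_j\|^2\le\kappa d$. Also, $\sum_j(a_j'a_i)^2\le\kappa\|a_i\|^2\le\kappa^2$. □

**Lemma 3.2.** Let $\mathcal L$ map subsets of $M$ to subsets of $M$ and preserve inclusion. Suppose that $|\mathcal L(J)|\le\ell$ whenever $|J|\le s$. Then there is a family $\mathcal F$ of at most $(\ell+1)^s$ sets, each of size at most $s$, such that every $Z\subseteq M$ with $|Z|\le s$ satisfies

$$J=Z\cap\mathcal L(J),\qquad\text{for some }J\in\mathcal F.$$

**Proof.** Given $Z$, start from $J=\emptyset$. As long as $\mathcal L(J)$ contains an index not yet examined, examine the smallest one, and add it to $J$ if it belongs to $Z$. By monotonicity, the indices examined are exactly those of the final $\mathcal L(J)$. Hence the final set satisfies $J=Z\cap\mathcal L(J)$.

Record the answers as a binary string, padded with zeros to length $\lfloor\ell\rfloor$. The string has at most $s$ ones. It determines the whole run, and therefore $J$. There are at most $(\ell+1)^s$ such strings. □

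## 4. Approximate MPQP

Each of our cells is a critical region (12) of a small subproblem $J$, intersected with conditions on a bounded number of neighboring constraints. The remaining constraints are not checked, and they may be active at the true optimizer.

**4.1. Neighborhoods.** Fix $\tau,\theta>0$ and an integer $s\ge1$. Let $\Pi_J$ be the orthogonal projector onto the span of the rows of $E$ and the vectors $a_j$, $j\in J$. Define

$$\mathcal L_0(J)=J\cup\{j:\|\Pi_Ja_j\|\ge\tau\},\tag{13a}$$

$$\mathcal L_{d+1}(J)=\mathcal L_d(J)\cup\{j:|a_i'a_j|\ge\theta\text{ for some }i\in\mathcal L_d(J)\}.\tag{13b}$$

These sets increase with $J$. By Lemma 3.1, if $|J|\le s$, then

$$|\mathcal L_{s+1}(J)|\le\ell\triangleq\big[s+\kappa(m+s)/\tau^2\big]\,(1+\kappa^2/\theta^2)^{s+1}.\tag{14}$$

Let $\mathcal F$ be the family given by Lemma 3.2 for $\mathcal L=\mathcal L_{s+1}$. We call $(J,N)$ a listed pair if $J\in\mathcal F$, $N\subseteq J$, and $\bar A_N$ has full row rank. There are at most $(2\ell+2)^s$ listed pairs.

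We say that $d\ge0$ is a gap for $(J,Z)$ if $Z$ does not meet $\mathcal L_{d+1}(J)\setminus\mathcal L_d(J)$. Two facts will be used repeatedly.

(G1) If $|Z|\le s$, then for every $J$ there is a gap $d\le s$, because the $s+1$ layers are disjoint.

(G2) If $J=Z\cap\mathcal L_{s+1}(J)$, then $d=s$ is a gap, and $Z$ does not meet $\mathcal L_s(J)\setminus J$.

**4.2. Basic Estimate.** The next lemma separates the effect of the constraints beyond a gap from that of the constraints before it. It involves no inverse of a submatrix of the data.

**Lemma 4.1.** Let $J\subseteq S\subseteq M$, let $x$ be feasible for subproblem $S$, and let $\lambda$ be a multiplier for $v^S=v^S(x)$. Let $Z\subseteq M$ satisfy $\sum_{j\in Z}\lambda_j\le\Lambda_1$, and let $d$ be a gap for $(J,Z)$. Put

$$I=(Z\cap\mathcal L_d(J))\setminus J,\qquad\nu=\sum_{j\in I}\lambda_j,\qquad e=\sum_{j\notin Z\cup J}\lambda_ja_j.$$

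Then $v^J-v^S=g+f+e$, where

$$\|Ef\|\le\tau\Lambda_1,\qquad|a_j'f|\le\theta\Lambda_1\quad\forall j\in\mathcal L_d(J),\tag{15a}$$

$$\|g\|^2+\sum_{j\in I}\lambda_j\sigma_j(x,v^J)\le(\tau\Lambda_1+\|e\|)\|g\|+(\sqrt\kappa\,\tau+\theta)\Lambda_1\nu.\tag{15b}$$

**Proof.** Let $\mu$ be a multiplier for $v^J$, and set

$$g_1=\sum_{j\in J}(\lambda_j-\mu_j)a_j,\qquad g_2=\sum_{j\in I}\lambda_ja_j,\qquad g=g_1+g_2,\qquad f=\sum_{j\in Z\setminus\mathcal L_{d+1}(J)}\lambda_ja_j.$$

Since $d$ is a gap, the index sets defining $g_1,g_2,f,e$ partition $M$. Therefore $\Delta\triangleq v^J-v^S=g+f+e$.

The indices occurring in $f$ lie outside $\mathcal L_0(J)$, so $\|\Pi_Jf\|\le\tau\Lambda_1$. They also lie outside $\mathcal L_{d+1}(J)$, so $|a_j'f|\le\theta\Lambda_1$ for $j\in\mathcal L_d(J)$. As $E=E\Pi_J$, this proves (15a).

Write $\sigma_j^J$ and $\sigma_j^S$ for the slacks at the two optimizers, so that $a_j'\Delta=\sigma_j^S-\sigma_j^J$. Both optimizers satisfy the constraints in $J$. By complementarity,

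$$g_1'\Delta=-\sum_{j\in J}(\lambda_j\sigma_j^J+\mu_j\sigma_j^S)\le0,\qquad g_2'\Delta=-\sum_{j\in I}\lambda_j\sigma_j^J.$$

Adding these relations gives

$$\|g\|^2+\sum_{j\in I}\lambda_j\sigma_j^J\le|g'e|+|g_1'f|+|g_2'f|.$$

We have $g_1=\Pi_Jg_1$ and $\|g_1\|\le\|g\|+\sqrt\kappa\,\nu$, whence $|g_1'f|\le(\|g\|+\sqrt\kappa\,\nu)\tau\Lambda_1$. Finally, $|g_2'f|\le\theta\Lambda_1\nu$ by (15a), and (15b) follows. □

**4.3. Bounded Multipliers.** Our first theorem places no limit on the number of active constraints.

**Theorem 4.1.** Let $1\le p<2$ and $\Lambda,\rho>0$. Let $X$ be the set of feasible parameters at which $v^*(x)$ has a multiplier with $\|\lambda\|_p\le\Lambda$. Then $Ev^*$ has a $\rho$-table on $X$ whose numbers of cells and of inequalities are bounded in terms of $p$, $m$, and $\sqrt\kappa\,\Lambda/\rho$ alone.

**Proof.** Divide $a_j,\lambda,v,c_j$ by $\sqrt\kappa,\Lambda,\sqrt\kappa\Lambda,\kappa\Lambda$, respectively. We may then assume $\kappa=\Lambda=1$ and, without loss of generality, $\rho\le1$. Put

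$$\omega_i=i^{-1/p},\qquad\zeta=\Big(\sum_{i\ge1}\omega_i^2\Big)^{1/2}\in[1,\infty),\qquad t=\rho^2/(16\zeta).$$

Let $s\ge1$ be the least integer with $\sum_{i>s}\omega_i^2\le t^2$, and take $\tau=\theta=t/s^2$.

To each listed pair $(J,N)$ assign the law $Ev_N$. Its cell consists of the points of $\mathrm{CR}(J,N)$ that satisfy

$$\sum_{i=1}^k\omega_i\,\sigma_{j_i}(x,v_N(x))\ge-4\zeta t\tag{16}$$

for all $k\le s$ and all sequences of distinct indices $j_1,\dots,j_k\in\mathcal L_s(J)\setminus J$. There are at most $(2\ell+2)^s$ cells, each with at most $s+(\ell+1)^s$ inequalities. These numbers depend only on $p,m,\rho$.

Fix $x\in X$ and a multiplier with $\|\lambda\|_p\le1$. Its $i$th largest entry is at most $\omega_i$. Let $Z$ index its $\min\{s,q\}$ largest entries. In Lemma 4.1 with $S=M$, we may take $\Lambda_1=s$. For any $J$, we then have $\nu\le s$ and, by (10), $\|e\|\le t$.

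*Covering.* Choose $J\in\mathcal F$ with $J=Z\cap\mathcal L_{s+1}(J)$, and choose $N$ with $x\in\mathrm{CR}(J,N)$. By (G2), Lemma 4.1 applies with $d=s$ and $I=\emptyset$, and gives $\|g\|\le2t$. For $j\in\mathcal L_s(J)$, feasibility of $v^*$ and (15a) yield

$$\sigma_j(x,v^J)\ge-a_j'(g+e)-t/s.$$

By the Cauchy-Schwarz inequality and (10), the sum in (16) is at least $-\zeta\|g+e\|-t\ge-4\zeta t$. Thus $x$ lies in the cell of $(J,N)$.

*Accuracy.* Now let $(J,N)$ be any listed pair whose cell contains $x$, and take a gap $d\le s$ from (G1). List the indices $j\in I$ with $\sigma_j(x,v^J)<0$ in order of decreasing $\lambda_j$. The $i$th of them has $\lambda_j\le\omega_i$, so (16) gives

$$\sum_{j\in I}\lambda_j\sigma_j(x,v^J)\ge-4\zeta t.$$

By (15b), $\|g\|^2\le2t\|g\|+6\zeta t$, and hence $\|g\|\le2t+\sqrt{6\zeta t}$. Therefore

$$\|E(v_N(x)-v^*(x))\|\le4t+\sqrt{6\zeta t}\le\rho/4+\rho\sqrt{3/8}<\rho.\qquad\square$$

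Example 6.2 shows that the theorem fails for every $p\ge2$, and that for $p<2$ the size can be exponential in a power of $1/\rho$.

**4.4. Few Nearly Active Constraints.** The size becomes polynomial in $1/\rho$ if few constraints are close to their bounds at the same time.

**Theorem 4.2.** Let $s\ge1$ be an integer, let $\beta,\Lambda>0$, and let $0<\rho\le\beta/(2\sqrt\kappa)$. Let $X$ be the set of feasible parameters at which at most $s$ constraints have $\sigma_j(x,v^*(x))<\beta$ and some multiplier has $\|\lambda\|_1\le\Lambda$. Put

$$\ell=\big[s+4\kappa\Lambda^2(m+s)/\rho^2\big]\,(1+16\kappa^2\Lambda^2/\beta^2)^{s+1}.\tag{17}$$

Then $Ev^*$ has a $\rho$-table on $X$ with at most $(2\ell+2)^s$ cells, each defined by at most $\ell$ inequalities.

**Proof.** Take $\tau=\rho/(2\Lambda)$ and $\theta=\beta/(4\Lambda)$, so that (14) becomes (17). To each listed pair $(J,N)$ assign the law $Ev_N$ and the cell

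$$\{x\in\mathrm{CR}(J,N):\ \sigma_j(x,v_N(x))\ge\beta/2\ \ \forall j\in\mathcal L_s(J)\setminus J\}.\tag{18}$$

This cell has one inequality for each element of $\mathcal L_s(J)$.

*Covering.* Let $x\in X$, and let $Z$ be the set of constraints with optimal slack less than $\beta$. It contains the support of $\lambda$, so $e=0$. Choose $J\in\mathcal F$ with $J=Z\cap\mathcal L_{s+1}(J)$, and choose $N$ with $x\in\mathrm{CR}(J,N)$. By (G2) and Lemma 4.1 with $S=M$ and $\Lambda_1=\Lambda$, we have $\|g\|\le\rho/2$. An index $j\in\mathcal L_s(J)\setminus J$ does not belong to $Z$, so

$$\sigma_j(x,v^J)=\sigma_j(x,v^*)-a_j'(g+f)\ge\beta-\sqrt\kappa\,\rho/2-\beta/4\ge\beta/2.$$

Thus $x$ lies in (18).

*Accuracy.* We prove slightly more, for later use. Let $x$ lie in (18), let $S\supseteq J$, and suppose that $v^S(x)$ has a multiplier with at most $s$ nonzero entries and $\|\lambda\|_1\le\Lambda$. We claim that

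$$\|E(v_N(x)-v^S(x))\|\le\rho.\tag{19}$$

Let $Z$ be the support of $\lambda$, and let $d\le s$ be a gap. Then $e=0$, and (15b) and (18) give

$$\|g\|^2+\nu\beta/2\le(\rho/2)\|g\|+(\sqrt\kappa\,\rho/2+\beta/4)\nu\le(\rho/2)\|g\|+\nu\beta/2.$$

Hence $\|g\|\le\rho/2$. Since $\|Ef\|\le\rho/2$, (19) follows. The choice $S=M$ completes the proof. □

**Remark 4.1.** The accuracy enters only the first threshold $\tau$. The threshold $\theta$, which is used $s+1$ times, does not depend on $\rho$. This is why the exponent of $1/\rho$ is $2s$ rather than of order $s^2$.

**Remark 4.2.** The table is built by following all branches of the procedure in Lemma 3.2 and evaluating (11). No optimization problem is solved, and the parameter space is not explored.

## 5. Suboptimal Receding Horizon Control

We return to problem (3) under Assumption 2.1. If $\kappa V<1$, then (6) shows that the LQR law is optimal on $X_V$. We therefore assume $\kappa V\ge1$ and put

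$$s=\lfloor\kappa V\rfloor,\qquad\beta=(1/2)\big[1-\sqrt{\kappa V/(s+1)}\,\big]\in(0,1/2).\tag{20}$$

By (6),

$$x'Px+\|v\|^2\le V\ \Longrightarrow\ y_j(x,v)>1-2\beta\text{ for at most }s\text{ indices }j.\tag{21}$$

Fix a margin $\delta\in(0,1)$. For $x\in(1-\delta)X_V$, the sequence $\bar v=(1-\delta)v^*(x/(1-\delta))$ satisfies

$$x'Px+\|\bar v\|^2\le V,\qquad y_j(x,\bar v)\le1-\delta\quad\forall j.\tag{22}$$

**5.1. A Priori Bounds for the First Move.** The optimal move is $u_0^*=Kx+\bar R^{-1/2}v_0^*$, so it suffices to tabulate $v_0^*$.

**Theorem 5.1.** There is a constant $C_1$, depending only on $\kappa,V,\delta$, such that the following hold for every $\rho\in(0,1]$ and every $E_0\in\mathbb R^{m\times n_u}$ with $\|E_0\|\le1$:

(i) $E_0v_0^*$ has a $\rho$-table on $(1-\delta)X_V$ with at most $C_1(m/\rho^2)^s$ cells, each defined by at most $C_1m/\rho^2$ inequalities;

(ii) there is a set $S$ of at most $C_1(m/\rho^2)^s$ constraints, independent of $x$, such that $\|E_0(v_0^S(x)-v_0^*(x))\|\le\rho$ on $(1-\delta)X_V$.

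**Proof.** Let $x\in(1-\delta)X_V$, let $S\subseteq M$ be arbitrary, and let $\lambda$ be a multiplier for $v^S(x)$. Since $\|v^S\|\le\|\bar v\|$, (21) shows that at most $s$ constraints have slack less than $\beta$ at $v^S$. Since $v^S$ minimizes the Lagrangian, (22) gives

$$0\le(1/2)\|v^S\|^2\le(1/2)\|\bar v\|^2-\delta\|\lambda\|_1.$$

Thus $\|\lambda\|_1\le\Lambda\triangleq V/(2\delta)$.

Apply Theorem 4.2 with $Ev=E_0v_0$ and accuracy $\min\{\rho/2,\beta/(2\sqrt\kappa)\}$. This proves (i). For (ii), let $S$ be the union of the members of $\mathcal F$, so that $|S|\le s(\ell+1)^s$. Each $x$ lies in a cell (18), and (19) applies both to $S$ and to $M$. The triangle inequality concludes the proof. □

With $m=1$, the theorem gives a table for the $i$th physical input, with error $\rho\sqrt{[\bar R^{-1}]_{ii}}$ and a size independent also of $n_u$. Part (ii) gives a continuous law on a true partition: delete all constraints outside $S$ once and for all, and solve the remaining MPQP exactly.

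**5.2. Feasibility and Stability.** A small error in the first move does not by itself preserve the constraints. We need to know how input errors accumulate in the LQR loop. Let

$$\Gamma_0=D_2\bar R^{-1/2},\qquad\Gamma_k=(D_1+D_2K)(\mathcal A+\mathcal BK)^{k-1}\mathcal B\bar R^{-1/2},\quad k\ge1,$$

let $\Gamma_{k,i}$ be the $i$th row of $\Gamma_k$, and let $\gamma>0$ bound the peak-to-peak gain:

$$\sum_{k\ge0}\|\Gamma_{k,i}\|_1\le\gamma\qquad\forall i.\tag{23}$$

**Theorem 5.2.** For every $\eta>0$, there is a constant $C_2$, depending only on $\kappa,V,\delta,\eta$, and a control law

$$u=Kx+\bar R^{-1/2}\hat v(x)\tag{24}$$

in which each component of $\hat v$ is read from its own table of at most $C_2(1+\gamma^2)^s$ cells, each with at most $C_2(1+\gamma^2)$ inequalities, such that the following hold. For every $x(0)\in(1-\delta)X_V$, and whichever containing cells are used:

(i) the law is defined along the whole trajectory, $x(t)\in X_V$, and (2) holds for all $t\ge0$;

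(ii) $\sum_{t\ge0}[x(t)'Qx(t)+u(t)'Ru(t)]\le(1+\eta)\phi^*(x(0))$;

(iii) $x(t)\to0$.

Moreover, $\hat v=0$ near the origin, so the origin is asymptotically stable.

**Proof.** *Step 1: An auxiliary problem.* Put

$$\epsilon=\min\{\beta,\delta,\delta\eta/(4\kappa V)\},\quad\omega=4V/\epsilon^2,\quad\kappa_1=\kappa+1/\omega,\quad\rho=\min\{\epsilon/(4\gamma),\beta/(2\sqrt{\kappa_1})\}.$$

For $j=(k,i)$, define the tightened bound

$$b_j=1-\epsilon/2-2\rho\sum_{l=0}^k\|\Gamma_{l,i}\|_1\ \in\ [1-\epsilon,\,1-\epsilon/2],$$

and let

$$\psi(x)=\min_v\Big\{x'Px+\|v\|^2+\omega\sum_j(y_j(x,v)-b_j)_+^2\Big\}.\tag{25}$$

Let $v^\circ(x)$ be the minimizer, write $y_j^\circ=y_j(x,v^\circ(x))$, and let $\mathcal D=\{x:\psi(x)\le V\}$. The sum in (25) runs over all $k\ge0$. Since $b_j\ge1/2$, the indices discarded in Section 2 affect neither $\mathcal D$ nor the minimizer on $\mathcal D$. On this set,

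$$y_j^\circ-b_j\le\sqrt{V/\omega}=\epsilon/2\qquad\forall j.\tag{26}$$

In particular, $v^\circ$ is feasible for (3), and $\mathcal D\subseteq X_V$.

*Step 2: The tables.* Problem (25) has the form (9) in the variables $(v,z)$:

$$\min\ (1/2)(\|v\|^2+\|z\|^2),\qquad\text{s.t. }y_j(x,v)-z_j/\sqrt\omega\le b_j.$$

It satisfies (10) with the constant $\kappa_1$. Its optimal slacks are $(b_j-y_j^\circ)_+$, and its multipliers are $\omega(y_j^\circ-b_j)_+$.

Let $x\in\mathcal D$. A slack less than $\beta$ implies $y_j^\circ>1-2\beta$, which by (21) occurs at most $s$ times. By (26), the multipliers sum to at most $2sV/\epsilon$. Theorem 4.2 with $m=1$ therefore gives a $\rho$-table on $\mathcal D$, of the stated order of size, for each component $v^\circ_{0,i}$ of the first move.

Let $\tilde v_i$ be the value read from this table, and define

$$\hat v_i=\operatorname{sign}(\tilde v_i)\,(|\tilde v_i|-\rho)_+.$$

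This operation splits each cell into at most three. It ensures that

$$|\hat v_i|\le|v_{0,i}^\circ|,\qquad|\hat v_i-v_{0,i}^\circ|\le2\rho.\tag{27}$$

*Step 3: One step of the closed loop.* Let $x\in\mathcal D$, let $e=\hat v-v_0^\circ$, and let $x^+$ be the next state under (24). By (26) and (27), the actual $i$th output satisfies

$$y_{(0,i)}^\circ+\Gamma_{0,i}e\le b_{(0,i)}+\epsilon/2+2\rho\|\Gamma_{0,i}\|_1=1.$$

Thus (2) holds. At $x^+$, consider the sequence $v^+=(v_1^\circ,\dots,v_{T-1}^\circ,0)$. By linearity,

$$y_{(k,i)}(x^+,v^+)-b_{(k,i)}=y_{(k+1,i)}^\circ+\Gamma_{k+1,i}e-b_{(k,i)}\le y_{(k+1,i)}^\circ-b_{(k+1,i)}.$$

Hence the penalty term at $(x^+,v^+)$ is no larger than at $(x,v^\circ)$. Using (5) and then the first inequality of (27), we get

$$\psi(x^+)\le\psi(x)-x'Qx-u'Ru+\|\hat v\|^2-\|v_0^\circ\|^2\le\psi(x)-x'Qx-u'Ru.\tag{28}$$

Therefore $\mathcal D$ is invariant, and the closed-loop cost from $x\in\mathcal D$ is at most $\psi(x)$.

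*Step 4: Comparison with the optimal cost.* If $x'Px<1/(4\kappa)$, then $y_j(x,0)<1/2$ for all $j$, by (6). Hence $v^\circ=0$ and $\psi(x)=x'Px=\phi^*(x)\le V$. By (27), $\hat v=0$ on this neighborhood of the origin.

Now let $x\in(1-\delta)X_V$. By (22), the sequence $(1-\epsilon/\delta)v^*(x)+(\epsilon/\delta)\bar v$ has all outputs at most $1-\epsilon$, and so incurs no penalty. By convexity,

$$\psi(x)\le(1-\epsilon/\delta)\phi^*(x)+(\epsilon/\delta)V\le V.$$

Thus $x\in\mathcal D$, which proves (i). If $x'Px\ge1/(4\kappa)$, then $(\epsilon/\delta)V\le\eta/(4\kappa)\le\eta\phi^*(x)$. In both cases $\psi(x)\le(1+\eta)\phi^*(x)$, which proves (ii).

Finally, summing (5) and (28) along the trajectory, and using $x'Px\le\psi(x)$, gives $\sum_t\|\hat v(x(t))\|^2\le V$. Since all eigenvalues of $\mathcal A+\mathcal BK$ lie inside the unit circle, (iii) follows. □

**Remark 5.1.** In Ref. 2, Theorem 5.2, the loss of optimality must be smaller than the stage cost. Here the thresholding moves every component of the correction toward zero, so no loss term appears in (28), however many inputs there are.

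**5.3. Complexity of the Exact Law.** The same counting argument applies to the exact solution. The state space takes the place of the rows of $E$, and no margin is needed.

**Theorem 5.3.** For every horizon and every number of constraints, at most $[1+\kappa V(n+s)]^s$ distinct optimal active sets occur on $X_V$.

**Proof.** Let $\Pi_J$ now project onto the span of $\mathbb R^n\times\{0\}$ and the vectors $G_j$, $j\in J$. Put

$$\mathcal L(J)=\{j:\|\Pi_JG_j\|\ge1/\sqrt V\}.$$

By (7) and Lemma 3.1, $|\mathcal L(J)|\le\kappa V(n+s)$ when $|J|\le s$. Let $\mathcal F$ be given by Lemma 3.2.

Take $x\in X_V$, with optimal vector $w=(P^{1/2}x,v^*)$, multiplier $\lambda$, and active set $Z$. By (21), $|Z|\le s$, so $J=Z\cap\mathcal L(J)$ for some $J\in\mathcal F$. It suffices to show that $Z=J$.

Let $w_\perp=w-\Pi_Jw$. For $j\in Z\setminus J$, we have $G_j'w=1$ and $|G_j'\Pi_Jw|<1$. Hence $G_j'w_\perp>0$. By stationarity, $w+\sum_j\lambda_jG_j$ belongs to $\mathbb R^n\times\{0\}$, and so is orthogonal to $w_\perp$. Therefore

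$$\|w_\perp\|^2+\sum_{j\in Z\setminus J}\lambda_jG_j'w_\perp=0.$$

It follows that $w_\perp=0$, which is compatible with $G_j'w_\perp>0$ only if $Z\setminus J$ is empty. □

The parameters at which the KKT conditions hold, with given constraints tight and all other multipliers zero, form a polyhedron on which the optimizer is affine. Thus Theorem 5.3 also bounds the size of a $0$-table on $X_V$.

## 6. Examples

The examples establish lower bounds, and they all rest on one observation. Suppose that $x$, $\tilde x$, and their midpoint belong to $X$. If the value of a map at the midpoint differs by more than $2\rho$ from the mean of its values at $x$ and $\tilde x$, then no cell of a $\rho$-table contains both points.

**Example 6.1.** We use a single-input plant that tracks a previewed signal under one input bound.

**Theorem 6.1.** Let $s\ge1$ be an integer and let $s<V<s+1$. There are $c,\delta_0>0$, depending only on $s$ and $V$, with the following property. For every power of two $L$, there is a problem (3) with $n=2L+3$, $n_u=1$, $T=L+1$, $R=1$, and the single constraint $u\le1$, so that $\kappa=1$, for which:

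(i) at least $\binom Ls$ optimal active sets occur on $X_V$;

(ii) every $(c/\sqrt L)$-table for $u_0^*$ on $(1-\delta_0)X_V$ has at least $\binom{\lceil L/4\rceil}s$ cells;

(iii) every $c$-table for the whole sequence $(u_0^*,\dots,u_{T-1}^*)$ on $(1-\delta_0)X_V$ has at least $\binom Ls$ cells.

**Proof.** Let $\epsilon>0$ be sufficiently small in terms of $s$ and $V$. The constants implied by $O(\cdot)$ depend only on $s$; in particular, they do not depend on $L$.

*The plant.* The Rudin-Shapiro polynomials (Ref. 18) provide $h_1,\dots,h_L\in\{\pm L^{-1/2}\}$ such that $|\sum_lh_lz^l|\le\sqrt2$ for $|z|=1$. After a change of sign, at least half of the $h_l$ are positive. The state consists of two shift registers, $(\xi_{-1},\dots,\xi_L)$ and $(\pi_0,\dots,\pi_L)$, with

$$\xi_l^+=\xi_{l+1}\ \ (l<L),\qquad\xi_L^+=0,\qquad\pi_0^+=u,\qquad\pi_{l+1}^+=\pi_l\ \ (l<L).$$

The matrix $\mathcal A$ is nilpotent, so stabilizability and detectability hold. The stage cost is

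$$u^2+\epsilon^{-2}\Big(\pi_0+\epsilon\sum_{l=1}^Lh_l\pi_l-\xi_{-1}\Big)^2.$$

We use only initial states with $\pi=0$ and $\xi_{-1}=0$, and we regard $\xi=(\xi_0,\dots,\xi_L,0,\dots)$ as a square-summable sequence. Let $\mathcal H$ be causal convolution with $h$, so that $\|\mathcal H\|\le\sqrt2$. Put

$$\mathcal G=I+\epsilon\mathcal H,\qquad\Theta=(\mathcal G'\mathcal G+\epsilon^2I)^{-1}=I-\epsilon(\mathcal H+\mathcal H')+O(\epsilon^2),\tag{29}$$

where the remainder is measured in operator norm. The infinite-horizon cost of an input sequence $u$ is

$$\|u\|^2+\epsilon^{-2}\|\mathcal Gu-\xi\|^2=\epsilon^{-2}(u-z)'\Theta^{-1}(u-z)+\phi_0,$$

where $z=\Theta\mathcal G'\xi$ and $\phi_0\le\|\mathcal G^{-1}\xi\|^2$.

Since $\Theta\mathcal G'=I+O(\epsilon)$, its leading block of order $L+1$ is invertible. Hence each $b=(b_0,\dots,b_L)$ determines a state $x[b]$, linear in $b$, for which $z_k=b_k$, $0\le k\le L$. If $\|b\|\le2\sqrt s$, then $z_k=O(\epsilon)$ for $k>L$, and $\phi_0\le\|b\|^2+O(\epsilon)$.

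*The optimizer.* Let $N\subseteq\{1,\dots,L\}$, with $|N|\le s$, and let $0<\alpha\le3\epsilon^2$. Suppose that

$$\|b\|\le2\sqrt s,\qquad b_0=0,\qquad b_k=1+\alpha\ \ (k\in N),\qquad b_k\le3/4\ \ (k\notin N).$$

Let $\mu_N=\Theta_{NN}^{-1}\mathbf 1$, and let $\mu$ vanish outside $N$. Then $\mu_k=1+O(\epsilon)>0$ for $k\in N$. The sequence

$$u^*=z-\alpha\Theta\mu\tag{30}$$

equals one on $N$ and is less than one elsewhere. It satisfies the KKT conditions with multiplier $2\alpha\epsilon^{-2}\mu$, so it is the constrained infinite-horizon optimum. Its cost is $\phi_0+O(\epsilon^2)$.

The multipliers vanish after time $L$, so from time $T$ on the sequence follows the LQR law. It satisfies the bound there, so $x_T\in\Omega$. Thus (30) also solves (3).

*Test points.* Take $\alpha=\delta_0=\epsilon^2$. For $|N|=s$, let $x_N=x[(1+\alpha)\mathbf 1_N]$. Since $(1+\alpha)/(1-\delta_0)\le1+3\epsilon^2$, the preceding calculation gives

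$$\phi^*(x_N/(1-\delta_0))\le s+O(\epsilon)\le V.$$

Hence the points $x_N$ and, by convexity, their midpoints belong to $(1-\delta_0)X_V$. The active set at $x_N$ is $N$, which proves (i). At the midpoint of $x_N$ and $x_{\tilde N}$, formula (30) holds with the active set $N\cap\tilde N$.

For $k\in N\setminus\tilde N$, the values of $u_k^*$ at $x_N$, at $x_{\tilde N}$, and at the midpoint are

$$1,\qquad O(\alpha\epsilon),\qquad(1+\alpha)/2+O(\alpha\epsilon).$$

The last differs from the mean of the first two by at least $\alpha/3$. This proves (iii) with $c=\epsilon^3/8$.

By (29), $\sum_{k=1}^L(\Theta_{0k}+\epsilon h_k)^2=O(\epsilon^4)$. Thus only $O(\epsilon)L$ of these indices have $|\Theta_{0k}+\epsilon h_k|>\epsilon^{3/2}L^{-1/2}$. Consequently, there is a set $I_0$ of at least $L/4$ indices on which

$$\Theta_{0k}=-\epsilon L^{-1/2}\big[1+O(\sqrt\epsilon)\big].$$

For an active set $N\subseteq I_0$, (30) gives

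$$u_0^*=\epsilon^3L^{-1/2}\big[\,|N|+O(\sqrt\epsilon)\big].$$

Distinct $s$-subsets of $I_0$ have at most $s-1$ common elements. The midpoint deviation of $u_0^*$ is therefore at least $\epsilon^3L^{-1/2}/2>2c/\sqrt L$, which proves (ii). □

Since $R=1$, a feasible sequence whose cost is within $c^2$ of the optimum is within $c$ of the optimizer. By (iii), a method that certifies each cell through the cost gap of an affine input sequence cannot achieve a dimension-free number of cells.

**Corollary 6.1.** Fix an integer $s\ge1$, a level $V\in(s,s+1)$, and $\delta\in(0,\delta_0]$. Consider all single-input problems (3) with at most $n$ states that satisfy (4) with $\kappa=1$. For $\rho\in(0,1]$, the worst-case size of a smallest $\rho$-table for $v_0^*$ on $(1-\delta)X_V$ lies between two positive multiples of

$$\min\{n,\rho^{-2}\}^s,$$

with constants depending only on $V$ and $\delta$.

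**Proof.** The upper bound follows from Theorems 5.1 and 5.3. In Example 6.1, $\bar R\ge1$, so a $\rho$-table for $v_0^*$ yields one for $u_0^*$. Apply Theorem 6.1(ii) with the largest power of two $L$ such that $2L+3\le n$ and $c/\sqrt L\ge\rho$. If there is no such $L$, or if $L<8s$, then $\min\{n,\rho^{-2}\}$ is bounded by a constant and the lower bound is trivial. □

The choice $\kappa=1$ is a normalization, since rescaling the cost leaves $\kappa V$ unchanged.

**Example 6.2.** We show that the condition $p<2$ in Theorem 4.1 is necessary. Let $q$ be even, let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$, and take in (9)

$$a_j=(q^{-1/2}e_0+e_j)/\sqrt2,\qquad c_j(x)=-x_j,\qquad E=e_0'.$$

The Gram matrix is $(I+\mathbf 1\mathbf 1'/q)/2$, so $\kappa=1$. Suppose that $x_j=q^{-1/p}/2$ on a set $N$ of size $k$, and that $x_j\le0$ elsewhere. The KKT conditions hold with $\lambda_j=q^{-1/p}/(1+k/q)$ on $N$ and $\lambda_j=0$ elsewhere. Hence $\|\lambda\|_p\le1$ and

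$$Ev^*(x)=-\frac{q^{1/2-1/p}}{\sqrt2}\,\frac{k}{q+k}.$$

For $|N|=q/2$, let $x_N$ have entries $q^{-1/p}/2$ on $N$ and $-q^{-1/p}/2$ elsewhere. If $|N\cap\tilde N|\le3q/8$, the midpoint deviation for $x_N$ and $x_{\tilde N}$ is at least

$$q^{1/2-1/p}(1/3-3/11)/\sqrt2>q^{1/2-1/p}/25.$$

By the Hoeffding inequality for sampling without replacement (Ref. 19), a given $N$ meets at most a fraction $e^{-q/16}$ of the sets of size $q/2$ in more than $3q/8$ elements. A greedy choice therefore gives at least $e^{q/16}$ sets whose pairwise intersections have size at most $3q/8$.

With $\Lambda=1$, accuracy $q^{1/2-1/p}/50$ thus requires at least $e^{q/16}$ cells. For $p\ge2$, no dimension-free table exists at accuracy $1/50$. For $p<2$, the logarithm of the worst-case size is at least of order $\rho^{-2p/(2-p)}$ as $\rho\to0$.

**Example 6.3.** The margin $\delta$ cannot be omitted from Theorem 5.1. Take $\mathcal A=0$, $\mathcal B=0$, $Q=I$, $R=1$, and the constraints

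$$x_j+u/\sqrt n\le1,\qquad j=1,\dots,n,$$

so that $\kappa=2$. The $n$ states $(1+n^{-1/2})e_j$ belong to $X_5$ and have $u_0^*=-1$. Their pairwise midpoints have $u_0^*=0$. Every $\rho$-table on the whole of $X_5$ with $\rho<1/2$ therefore has at least $n$ cells.

## 7. Conclusions

We have quantified the tradeoff of Ref. 2 between the error in the first move and the number of cells, on sets of bounded cost. For fixed $\kappa$, cost level, and margin, the table for one input has $O(\rho^{-2\lfloor\kappa V\rfloor})$ cells, whatever the size of the plant and of the optimization problem. The exponent is optimal for noninteger $\kappa V$ and small margins. No dimension-free bound holds for the whole input sequence. With a bound on the peak-to-peak gain of the LQR loop, tables of dimension-free size also give stability, constraint fulfillment, and near-optimal cost.

These are worst-case structural results. The constants in (17) grow rapidly with $s$, and each stored inequality still has $n$ coefficients. The bounds are therefore most informative for large plants in which few constraints bind at once. We do not know the best dependence of the constants on $s$, or whether the gain $\gamma$ can be removed from Theorem 5.2.
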